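\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OF}{\mathcal{O}_{\F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\chk}{\textsc{Check}}
\newcommand{\res}{\textsc{Resolve}}
\newcommand{\swp}{\textsc{Sweep}}
\newcommand{\im}{\operatorname{Im}}

\title{The Cost of Proper PAC Learning from the Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Blum, Haghtalab, and Mansour showed that a class $\F$ with an efficient consistency algorithm can be learned from a crowd in which some labelers are perfect and the rest are arbitrary, with only a constant factor more labels than noise-free learning needs. Their learner returns a majority vote of three hypotheses. We ask what it costs to return a member of $\F$.

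We show that the optimal overhead is $\Theta(1+\log\kappa/\log(\lambda+1))$. Here $\lambda$ is the number of questions one labeler may be asked, and $\kappa=2+\epsilon\min\{k,m\}$, where $\epsilon$ is the target error, $m$ is the noise-free sample size, and $k$ is the size of the largest minimal sample inconsistent with $\F$. The upper bound holds for every class, at the error rates for which constant overhead was known for improper learning. It gives constant overhead for properly learning halfspaces in dimension $d$ when $\epsilon\le 1/d$. The lower bound holds, once $\kappa$ exceeds a fixed power of $\log m$, for every learner that makes polynomially many calls to a consistency oracle, even if $99\%$ of the labelers are perfect and an expert supplies $\Omega(m)$ correct labels. Under a low-noise LPN assumption, the separation between proper and improper learning persists for classes that are given explicitly to the learner.
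\end{abstract}

\section{Introduction}

Labels gathered from a crowd are cheap but unreliable, while many efficient learning algorithms work only if every label is correct. The usual remedy is redundancy: asking $O(\log m)$ labelers about each of $m$ examples makes all the majority votes correct. \citet{ABHM} showed that this logarithmic overhead can be avoided. If a constant fraction of the labelers are perfect and one can efficiently find a member of $\F$ consistent with a correctly labeled sample, then $\F$ can be learned efficiently with $O(1)$ labels per example and $O(1)$ questions per labeler.

The savings come from boosting, and so the classifier produced is a majority vote of three members of $\F$. One who asks for a halfspace receives a small two-layer network. The redundant approach, in contrast, is \emph{proper}: it returns a member of $\F$. This matters whenever $\F$ describes the classifiers that can be deployed or interpreted. The difference is easy to overlook. In fact, the formal statements of \citet{ABHM} (Theorems 4.3 and 4.13 in the arXiv version) promise an output $f\in\F$, although the algorithms return the vote. In this paper we ask whether that promise can be kept: \emph{can one learn properly and efficiently from the crowd with constant overhead?}

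There is no statistical obstacle. When most labelers are perfect, one label per example gives Massart noise, and minimizing the number of disagreements over $\F$ is a proper learner with constant overhead \citep{MN}. But that minimization is in general intractable. We show that for efficient learners the answer is negative, and we determine the overhead that is needed. It depends on a Helly-type parameter of the class and on how many questions each labeler is willing to answer. Neither quantity affects the overhead of the improper learner.

\subsection{Overview of Results}

Let $d$ be the VC dimension of $\F$ and let $m=\Theta(\frac d\epsilon\log\frac1\epsilon)$ be the usual noise-free sample size for error $\epsilon$. The \emph{overhead} of a learner is its expected number of label queries divided by $m$. Its \emph{load} is the largest number of questions it puts to one labeler. A \emph{golden query} asks an expert for a correct label. In this overview, the confidence and the fraction $\alpha<1$ of perfect labelers are constants, and $\sqrt\epsilon\log m=O(1)$. This is the regime in which \citet{ABHM} obtain constant overhead.

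The \emph{Helly number} $k$ of $\F$ is the largest size of a minimal labeled sample with which no member of $\F$ is consistent. Our bounds are in terms of
\[ \kappa=2+\epsilon\min\{k,m\}. \]

\noindent\textbf{Theorems \ref{thm:upper} and \ref{thm:any} (Informal)} \emph{If at least $70\%$ of the labelers are perfect, then for every $\lambda\ge1$, any class with a consistency oracle can be learned properly in polynomial time with load $\lambda$, no golden queries, and overhead $O(1+\frac{\log\kappa}{\log(\lambda+1)})$. For any constant $\alpha>0$ the same holds with $O(1)$ golden queries and load $\max\{\lambda,O(1)\}$.}
\medskip

Halfspaces, intersection-closed classes, and maximum classes have $k\le d+1$ \citep{BHMZ}. For them, proper learning has constant overhead and constant load whenever $\epsilon\le1/d$. For an arbitrary class, the overhead $O(\log\frac d\epsilon)$ of majority voting drops to $O(\log d+\log\log\frac1\epsilon)$ at constant load, and to $O(1)$ at load $\kappa^{\Omega(1)}$. Our next result shows that the whole trade-off is optimal.

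\medskip
\noindent\textbf{Theorem \ref{thm:oracle} (Informal)} \emph{Let $\kappa\ge\ln^8m$. A proper learner with load $\lambda$ that accesses the class through polynomially many consistency calls needs overhead $\Omega(1+\frac{\log\kappa}{\log(\lambda+1)})$ on some class with parameters $d$ and $k$. This holds even if it may make $cm$ golden queries, for a constant $c>0$.}
\medskip

For example, take $\epsilon=1/d$, constant load, and no restriction on $k$. Improper learning has overhead $O(1)$, while proper learning has overhead $\Theta(\log m)$. So for proper learners, interleaving labeling with learning saves at most a constant factor over plain majority voting. The separation is not an artifact of oracle access.

\medskip
\noindent\textbf{Theorem \ref{thm:lpn} (Informal)} \emph{Suppose that learning parity with noise (LPN) in dimension $b$ is hard at noise rate $\log^2b/b$. Then there is a family of explicitly described classes that has a polynomial-time consistency algorithm, but no polynomial-time proper learner with constant overhead and constant load. If efficient attacks on this problem have advantage $b^{-\Omega(\log b)}$, then overhead $\Omega(\log d/\log(\lambda+1))$ is necessary.}
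\medskip

Our lower bounds concern the worst class with given parameters. We do not claim one for halfspaces. When $\kappa<\ln^8m$, our overhead is $O(\log\log m)$, and we do not determine whether it can be made constant throughout that range.

\subsection{Related Work}

The model and the improper learner that we start from are due to \citet{ABHM}. We also use two of their ideas: a random-walk filter that spends few queries on correct labels, and the screening of labelers by test questions. \citet{ZS} extend their results to crowds whose honest members are noisy, again returning a majority of three hypotheses. \citet{HR} study crowds with classification noise, assuming that disagreements can be minimized efficiently. To our knowledge, the best overhead previously known for proper learning from a consistency oracle was the $O(\log m)$ of majority voting, and no separation from improper learning was known in this model.

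Computational gaps between proper and improper learning go back to \citet{PV}. In their examples the consistency problem is itself hard. In ours it is easy, and the gap is in the number of labels. \citet{CKMY} convert improper learners into proper ones for halfspaces with Massart noise, using convexity and polynomially many samples. The Helly number was brought into proper learning by \citet{KLMY} and \citet{BHMZ}, who study communication and noise-free sample complexity, respectively.

The logarithm in our bounds is related to a result of \citet{FRPU}: for $2\le j\le n/2$, deciding whether at least $j$ of $n$ noisy bits are set takes $\Theta(n\log j)$ queries. That result does not apply directly, since a learner may choose which labels to verify, may consult the oracle, and may exploit the correlations among the answers of one labeler. Our construction also uses the random range spaces with large $\epsilon$-nets of \citet{KPW}, and the duality between polynomial approximation and moment matching that is common in statistical lower bounds \citep[e.g.,][]{WY}.

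\section{Model and Notations}

Let $\F$ be a class of functions $\X\to\{+1,-1\}$ with VC dimension at most $d$. There is an unknown target $f^*\in\F$ and a distribution $D$ over $\X$ from which the learner draws unlabeled examples. We write $\err_D(f)=\Pr_{x\sim D}[f(x)\ne f^*(x)]$. For $\epsilon,\delta\in(0,\frac12]$, let
\[ m_{\epsilon,\delta}=\tfrac1\epsilon\left(d\ln\tfrac1\epsilon+\ln\tfrac1\delta\right). \]
A labeled sample is \emph{realizable} if some member of $\F$ agrees with it. The oracle $\OF$ returns such a member if there is one, and ``None'' otherwise. Without noise, $O(m_{\epsilon,\delta})$ labels and one oracle call give error $\epsilon$ with probability $1-\delta$.

A labeler is a function $g:\X\to\{+1,-1\}$, and it is \emph{perfect} if $\err_D(g)=0$. The crowd is a distribution $P$ over labelers that gives mass at least $\alpha$ to perfect ones. The pool is unlimited: each draw from $P$ yields a new labeler, whom the learner may question adaptively. The load $\lambda$ bounds the number of questions per labeler, and the overhead is the expected total number of questions divided by $m_{\epsilon,\delta}$. A golden query on $x$ returns $f^*(x)$.

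The Helly number of $\F$ is the supremum of the sizes of finite unrealizable samples all of whose proper subsets are realizable. \citet{BHMZ} call this the hollow star number, and show that it equals their dual Helly number when the latter is finite. We let $k\in[2,\infty]$ be a known upper bound on it, and put $\kappa=2+\epsilon\min\{k,m_{\epsilon,\delta}\}$. Hidden constants may depend on $\alpha$. The standard inequalities that we use are collected in Appendix~\ref{app:prob}.

\section{Two Baselines and a Road-map}

The first baseline labels $O(m_{\epsilon,\delta})$ examples by majority vote and calls $\OF$. It is proper and has overhead $O(\log(m_{\epsilon,\delta}/\delta))$. The second is the following improper learner.

\begin{theorem}[\citealp{ABHM}]\label{thm:abhm}
For $\alpha\ge0.7$ there is a polynomial-time algorithm that uses $\OF$, has load $1$, makes no golden queries, and with probability $1-\delta$ returns a majority vote of three members of $\F$ with error at most $\epsilon$. Its overhead is $O(1+\sqrt\epsilon\log(m_{\epsilon,\delta}/\delta))$. For any constants $\alpha,\delta>0$, the same holds with load $O(1/\alpha)$ and $O(1/\alpha)$ golden queries.
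\end{theorem}

It is tempting to label $m$ fresh examples with this classifier and hand them to $\OF$. However, on the order of $\epsilon m$ of these labels may be wrong, and one wrong label can make the oracle answer ``None''. So the wrong labels have to be found.

In Section~\ref{sec:upper} we find them in two ways. A pass over the sample costs $O(m)$ queries and reduces their number by a factor $(\lambda+1)^{\Omega(1)}$. Alternatively, the oracle points to $k$ examples of which one is mislabeled, so that one error can be removed with $O(k)$ queries. The second method is affordable once about $m/k$ errors remain, that is, after a reduction by a factor of $\kappa$. In Section~\ref{sec:lower} we build classes for which nothing better is possible. Their oracle returns a bad hypothesis unless it is given $\Omega(m)$ labels, and these must be entirely correct on blocks of about $k$ examples.

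\section{A Repairing Algorithm}\label{sec:upper}

We first treat $\alpha\ge0.7$ and turn to general $\alpha$ in Section~\ref{sec:any}. The algorithm keeps a fixed sample $x_1,\dots,x_m$ with current labels $y_1,\dots,y_m$. An index $i$ is \emph{right} if $y_i=f^*(x_i)$ and \emph{wrong} otherwise. There are three ingredients.

\paragraph{Checking:} The procedure \chk, a variant of the filter of \citet{ABHM}, corrects a wrong label with probability at least $\theta=\frac12$. It spends $O(1)$ expected queries on a right label and almost never changes it.

\paragraph{Testing on past errors:} Repeated checking reduces the number of errors only by a constant factor per pass. However, the errors found in a pass form a random subset of all the errors, so they make good test questions. A labeler who agrees with many of our remaining errors is likely to agree with some of those just found. The procedure \swp\ screens labelers in this way, without golden queries, and lets each one who passes review a whole group of examples. A labeler is dismissed at the first objection that cannot be confirmed, which keeps false objections cheap.

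\paragraph{Oracle witnesses:} If the current sample is unrealizable, we go through its indices and delete each one whose removal leaves it unrealizable. After $m$ oracle calls we hold a minimal unrealizable set. It has at most $\min\{k,m\}$ indices, and one of them is wrong because $f^*\in\F$.

\medskip
Let $m=\lceil Cm_{\epsilon,\delta}\rceil$ and $N=\lceil C\ln(m/\delta)\rceil$ for a large constant $C$. Put $\ell=\lfloor\min\{\lambda,m\}/2\rfloor$ and $c_0=2/(\alpha\theta)$. Let $\gamma=\sqrt\ell$ if $\ell\ge c_0^2$, and $\gamma=1/(1-\theta)$ otherwise. The number of sweeps is
\[ R=\left\lceil\frac{\ln\kappa}{\ln\gamma}\right\rceil=O\left(1+\frac{\log\kappa}{\log(\lambda+1)}\right). \]

\begin{framed}
\noindent\textbf{Algorithm 1: \textsc{Repair}$(h)$}

\smallskip\noindent\textbf{Phase 1:} Draw $x_1,\dots,x_m$ from $D$ and set $y_i=h(x_i)$.

\noindent\textbf{Phase 2:} Run \swp\ $R$ times.

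\noindent\textbf{Phase 3:} While $\OF$ answers ``None'' on the current sample, find a minimal unrealizable set of indices and run \chk\ on each of them.

\noindent\textbf{Return} the hypothesis given by $\OF$.

\medskip\hrule\medskip
\noindent\textbf{\chk$(i)$:} Ask new labelers about $x_i$, one at a time. Track the number who disagree with $y_i$ minus the number who agree. If it reaches $-1$, stop. If it reaches $N$, flip $y_i$ and stop.

\medskip\hrule\medskip
\noindent\textbf{\swp:} Run \chk\ on every index, and let $T$ be the set of indices whose labels changed. If $\ell<c_0^2$, stop. Otherwise split the indices into $\lceil m/\ell\rceil$ groups of size at most $\ell$. For each group, repeat the following \emph{trial} until one is accepted.
\begin{enumerate}
\item Draw a new labeler $g$. If $T\ne\emptyset$, draw $\ell$ indices from $T$ uniformly with replacement, and reject if $g(x_i)\ne y_i$ for any of them.
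\item Ask $g$ about the group. For each $i$ in the group with $g(x_i)\ne y_i$ in turn, run \chk$(i)$ until $y_i$ changes, at most $L=\lceil\ln(2\ell)/\theta\rceil$ times. If it does not change, reject immediately.
\item Accept.
\end{enumerate}
\end{framed}

The algorithm also gives up if it reaches a cap on the number of queries, which is specified in the proof.

\begin{theorem}[$\alpha\ge0.7$ case]\label{thm:upper}
Given any classifier $h$ with $\err_D(h)\le\epsilon/4$, Algorithm 1 returns $f\in\F$ with $\err_D(f)\le\epsilon$ with probability $1-\delta$. It runs in expected polynomial time, has load at most $\lambda$, makes no golden queries, and has overhead
\[ O\left(1+\frac{\log\kappa}{\log(\lambda+1)}+\epsilon\log\frac{m_{\epsilon,\delta}}\delta\right). \]
Taking $h$ from Theorem~\ref{thm:abhm} gives a proper learner with the same guarantees, except that the factor $\epsilon$ in the last term becomes $\sqrt\epsilon$.
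\end{theorem}

We analyze an \emph{ideal} run, in which \chk\ makes the same queries but declines to flip a right label. The real and ideal runs coincide until this first makes a difference. Let $w_0$ be the number of wrong indices after Phase 1, and let $M$ be the number of calls to \chk\ on right indices in the ideal run. The next lemma is all that we use about \chk.

\begin{lemma}\label{lem:check}
In the ideal run, right labels never change, and each call on a wrong index corrects it with probability at least $\theta$, conditioned on the past. The calls to \chk\ make $O(\E[M]+N\,\E[w_0]+N^2)$ queries in expectation. The real run differs from the ideal one with probability $O(\E[M]+\E[w_0])\cdot e^{-\Omega(N)}$.
\end{lemma}
\begin{proof}
On a right index, the walk steps down with probability at least $0.7$. By Theorem~\ref{thm:ruin}, it takes at most $2.5$ expected steps and reaches $N$ with probability at most $(3/7)^N$. On a wrong index, it steps up with probability at least $0.7$. It then takes at most $2.5N$ expected steps and reaches $-1$ with probability at most $3/7$. Since there are at most $w_0$ corrections, the expected number of calls on wrong indices is at most $\E[w_0]/\theta$. Summing these bounds over the calls proves the lemma. (The term $N^2$ is needed only in Section~\ref{sec:any}.)
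\end{proof}

Next, we show that a sweep is cheap and removes most errors.

\begin{lemma}\label{lem:sweep}
Suppose a sweep of the ideal run starts with $w$ wrong indices. In expectation it leaves at most $c_0+w/\gamma$ wrong indices, makes $O(m)$ calls to \chk\ on right indices, and makes $O(m)$ queries outside \chk.
\end{lemma}
\begin{proof}
If $\ell<c_0^2$, the sweep makes $m$ calls and leaves at most $(1-\theta)w$ wrong indices in expectation. So assume $\ell\ge c_0^2$.

All labels in $T$ are right. A perfect labeler therefore passes step 1 and objects only to wrong labels, so it is rejected with probability at most $\ell(1-\theta)^L\le\frac12$. Hence each trial is accepted with conditional probability at least $\alpha/2$, and a group has at most $2/\alpha$ trials in expectation. A trial asks its labeler at most $2\ell$ questions. It makes at most $L=O(\ell)$ calls on right indices, since the first objection to a right label ends it. This proves the two cost bounds.

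For the remaining claim we may assume $w>0$. For a labeler $g$, let $A_g$ be the set of indices $i$ that were wrong at the start of the sweep and have $g(x_i)\ne f^*(x_i)$. Let $z=\ell/w$. Since $|T|\le w$, the labeler $g$ passes step 1 with probability at most $e^{-z|A_g\cap T|}$. This also holds when $T$ is empty.

When a trial is accepted, the labels of its group agree with its labeler $g$. So an index $i$ is wrong at the end only if, in some trial of its group, $g$ passes step 1 and $i\in A_g$. Each trial draws its labeler and tests independently of the past. Summing over trials and then over $i$, the number $w'$ of wrong indices at the end satisfies
\[ \E[w'\mid T]\le\frac2\alpha\,\E_{g\sim P}\left[|A_g|\,e^{-z|A_g\cap T|}\right]. \]
Now fix $g$ and let $a=|A_g|$. Each index of $A_g$ enters $T$ with probability at least $\theta$, conditioned on the earlier ones. Therefore
\[ a\,\E_T\left[e^{-z|A_g\cap T|}\right]\le a\left(1-\theta(1-e^{-z})\right)^a\le\frac1{\theta(1-e^{-z})}\le\frac1\theta\left(1+\frac1z\right), \]
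where we used $ae^{-ax}\le1/x$ and $e^z\ge1+z$. Thus $\E[w']\le c_0(1+w/\ell)\le c_0+w/\sqrt\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
A labeler answers one question inside \chk, or at most $2\ell\le\lambda$ questions in a trial. This gives the load.

Consider the cost of the ideal run. We have $\E[w_0]\le\epsilon m/4$, and $\gamma$ is bounded away from $1$. By Lemma~\ref{lem:sweep}, the expected number of wrong indices after Phase 2 is at most $\epsilon m/\kappa+O(1)$. Each iteration of Phase 3 corrects one of them with probability at least $\theta$, using at most $\min\{k,m\}$ calls. Since $\epsilon\min\{k,m\}=O(\kappa)$, the expected number of calls in Phase 3 is at most
\[ \frac1\theta\left(\frac{\epsilon m}\kappa+O(1)\right)\min\{k,m\}=O(m). \]
So $\E[M]=O(mR)$. Also $N^2=O(m+\epsilon mN)$, because $\ln\frac1\delta\le\epsilon m$. By Lemmas~\ref{lem:check} and~\ref{lem:sweep}, the ideal run makes at most $Q=O(mR+\epsilon mN)$ queries in expectation, and for large $C$ the real run differs from it with probability at most $\delta/4$.

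We set the cap to $4Q/\delta$. The real run then makes at most $Q+\frac\delta4\cdot\frac{4Q}\delta=2Q$ queries in expectation, and the ideal run reaches the cap with probability at most $\delta/4$. The work between consecutive queries is polynomial, which gives the running time.

It remains to bound the error. By the Chernoff bound, $w_0\le\epsilon m/2$ with probability $1-\delta/4$. In that case the output of the ideal run disagrees with $f^*$ on at most $\epsilon m/2$ sample points, as it agrees with the final labels. By Theorem~\ref{thm:vc}, with probability $1-\delta/4$ every such member of $\F$ has error at most $\epsilon$. The four failure probabilities sum to $\delta$.

For the last claim, apply Theorem~\ref{thm:abhm} with parameters $(\epsilon/4,\delta/2)$ and then Algorithm 1 with $(\epsilon,\delta/2)$. Because of the cap, the event that $h$ is inaccurate adds only $O(Q)$ expected queries.
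\end{proof}

\subsection{The Case of Any Constant $\alpha$}\label{sec:any}

Only \chk\ relied on the perfect labelers being a majority. To remove this assumption we keep a set $G$ of examples labeled by golden queries, initially empty, as in the pruning step of \citet{ABHM}. To \emph{poll} $x$, we ask a new labeler about $G$ and $x$. The labeler \emph{votes} for its answer on $x$ if it is correct on all of $G$, and abstains otherwise. The label $f^*(x)$ always receives the vote with probability at least $\alpha$.

\begin{framed}
\noindent\textbf{Algorithm 2: \chk$(i)$ for any $\alpha$}

\smallskip\noindent With probability $1/N$, run \res$(i)$ and stop. Otherwise poll $x_i$ repeatedly. Stop as soon as fewer than $\alpha j/2$ of the $j$ polls so far are votes against $y_i$. If this has not happened after $N$ polls, run \res$(i)$.

\medskip\hrule\medskip
\noindent\textbf{\res$(i)$:} Take $N$ new polls of $x_i$. If both labels have vote frequency at least $\alpha/8$, set $y_i$ by a golden query and add the example to $G$ (giving up if $|G|$ would exceed $16/\alpha$). Otherwise set $y_i$ to the label with the higher frequency.
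\end{framed}

In the ideal run, \res\ uses the two true vote probabilities in place of the frequencies whenever a frequency is off by more than $\alpha/16$. The next lemma is proved in Appendix~\ref{app:any}.

\begin{lemma}\label{lem:any}
Algorithm 2 satisfies Lemma~\ref{lem:check} with $\theta=\alpha/2$, and $|G|\le16/\alpha$ throughout the ideal run.
\end{lemma}

\begin{theorem}[Any $\alpha$]\label{thm:any}
For all constants $\alpha,\delta>0$ there is an expected polynomial-time proper learner that uses $\OF$, makes $O(1/\alpha)$ golden queries, has load $\max\{\lambda,O(1/\alpha)\}$, and has overhead $O(1+\frac{\log\kappa}{\log(\lambda+1)}+\sqrt\epsilon\log m_{\epsilon,\delta})$.
\end{theorem}
\begin{proof}
Take $h$ from the second part of Theorem~\ref{thm:abhm}, and run Algorithm 1 with the new \chk\ and $\theta=\alpha/2$. A poll has load at most $16/\alpha+1$. By Lemma~\ref{lem:any}, the proofs of Lemma~\ref{lem:sweep} and Theorem~\ref{thm:upper} otherwise apply unchanged.
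\end{proof}

\section{No Smaller Overhead}\label{sec:lower}

In this section $\alpha<1$ is a constant, $\epsilon$ is sufficiently small, and $m=m_{\epsilon,1/2}$. The domain is finite, $D$ is uniform, and the learner may ask about any point it likes. We identify a classifier with its set of positive points and call the target $S$. Both lower bounds use the following two ingredients.

\paragraph{A crowd that drops labels:} The \emph{$q$-dropping oracle} for $S$ answers $-1$ on points outside $S$. On a point of $S$ it answers $-1$ with probability $q$ and $+1$ otherwise, independently on every call. A crowd seems more useful, since most of its members may never err. The next lemma shows that a learner with small load cannot take advantage of this.

\begin{lemma}\label{lem:drop}
Let $q=(1-\alpha)/(4\lambda^2)$. For every $S$ there is a crowd $P_S$, with at least an $\alpha$ fraction of perfect labelers, such that any interaction of load $\lambda$ with $P_S$ can be simulated exactly with at most one call to the $q$-dropping oracle per label query. The simulator does not depend on $S$.
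\end{lemma}
\begin{proof}
Let $\phi$ be a polynomial of degree at most $\lambda$. Let $\|\phi\|$ and $\|\phi\|'$ be the maxima of $|\phi|$ on $[0,1]$ and on $[q,1]$. By Theorem~\ref{thm:markov}, $|\phi(x)-\phi(q)|\le\frac{1-\alpha}2\|\phi\|$ for $x\in[0,q]$. It follows that $\|\phi\|\le2\|\phi\|'$, and hence $|\phi(0)-\phi(q)|\le(1-\alpha)\|\phi\|'$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[q,1]$, of total variation at most $1-\alpha$, with $\phi(0)-\phi(q)=\int\phi\,d\sigma$ for all such $\phi$. Taking $\phi=1$ shows that $\sigma^+$ and $\sigma^-$ have the same mass $a\le1-\alpha$. Writing $\Delta_x$ for the point mass at $x$, the distributions
\[ \nu=\frac{\Delta_0+\sigma^-}{1+a}\qquad\text{and}\qquad\mu=\frac{\Delta_q+\sigma^+}{1+a} \]
have the same first $\lambda$ moments. Moreover, $\nu(\{0\})\ge\alpha$ and $\mu$ is supported on $[q,1]$. By Carath\'eodory's theorem we may take $\mu$ to have at most $\lambda+1$ atoms.

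A labeler of $P_S$ is formed by drawing $\eta\sim\nu$ and deleting each point of $S$ independently with probability $\eta$. It is perfect when $\eta=0$. The simulator instead draws $\eta\sim\mu$ for each labeler. When that labeler is first asked about $x$, it calls the dropping oracle and turns an answer $+1$ into $-1$ with probability $(\eta-q)/(1-q)$. In both cases, the probability that a labeler drops $i$ given points of $S$ and keeps $j$ others is $\E[\eta^i(1-\eta)^j]$. For $i+j\le\lambda$ this is the same under $\nu$ and $\mu$. Labelers are independent, so every transcript has the same probability in both cases.
\end{proof}

From now on we regard the learner as querying the dropping oracle.

\paragraph{Decoys:} Our targets are very sparse. We fill the class with inaccurate hypotheses that can be ruled out only by many negative labels. Let $r=\lfloor\log_3\frac1\epsilon\rfloor$ and $u=\lfloor r/(8\epsilon)\rfloor$, so that $m=\Theta(du)$. A \emph{block} is a disjoint union of $s$ copies of $[u]$, called \emph{cells}. A subset of a block is \emph{light} if it has at most $s$ points. Given a family of $r$-subsets of $[u]$, called \emph{ranges}, a \emph{decoy} is a union of one range from each of at least $s/2$ cells, together with at most $s$ further points. The next lemma is proved in Appendix~\ref{app:decoy}.

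\begin{lemma}\label{lem:decoy}
For small enough $\epsilon$ there is a family of at most $u^2$ ranges such that, for every $s\ge1$:
\begin{enumerate}
\item The decoys and light sets together form a class of VC dimension less than $40s$.
\item A decoy and a light set differ on more than a $2\epsilon$ fraction of the block.
\item A sample that is consistent with a light set and has at most $su/4$ negative points is consistent with a decoy.
\item In time polynomial in $su$, one can find a decoy consistent with a sample or report that none exists.
\end{enumerate}
\end{lemma}

In both proofs, each point belongs to $S$ independently with probability $p=1/(2u)$. By the Chernoff bound, the part of $S$ in a block is light except with probability $e^{-s/6}$. Let $t=\lfloor\ln s/(2\ln\frac1q)\rfloor$, so that
\begin{equation}\label{eq:t}
q^t\ge s^{-1/2}\qquad\text{and}\qquad t+1=\Omega\left(1+\frac{\log s}{\log(\lambda+1)}\right).
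\end{equation}
A point is \emph{opened} when it first receives a golden query or a $(t+1)$-st call to the dropping oracle. The learner can afford to open only a small fraction of the points, and some points of $S$ will stay hidden among the others.

\subsection{Learners with a Consistency Oracle}

An \emph{oracle learner} knows $\X$, $D$, and the parameters, and accesses $\F$ only through $\OF$. Its running time is unrestricted. All the learners in Theorems~\ref{thm:abhm}, \ref{thm:upper}, and \ref{thm:any} are of this kind.

\begin{theorem}\label{thm:oracle}
For every $\alpha<1$ there are $c,\epsilon_0>0$ such that the following holds whenever $\epsilon\le\epsilon_0$ and $\kappa=2+\epsilon\min\{k,m\}\ge\ln^8m$. For every oracle learner with load $\lambda$, there are a class $\F$ with VC dimension at most $d$ and Helly number at most $k$, an oracle $\OF$, a target, and a crowd with at least an $\alpha$ fraction of perfect labelers, for which the following event has probability at most $\frac1{10}$: the learner returns $f\in\F$ with $\err_D(f)\le\epsilon$ after at most $\exp(\kappa^{1/4})$ oracle calls, at most $cm$ golden queries, and at most
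\[ cm\left(1+\frac{\log\kappa}{\log(\lambda+1)}\right) \]
label queries.
\end{theorem}

Note that $\exp(\kappa^{1/4})\ge m^{\ln m}$ is superpolynomial. By Markov's inequality, the theorem also applies to expected costs. It thus matches Theorems~\ref{thm:upper} and~\ref{thm:any} when $\sqrt\epsilon\log m=O(1)$.

\begin{proof}
Let $s=\lfloor\min\{d/40,k/u\}\rfloor$, and let $\X$ consist of $B=\lfloor d/(40s)\rfloor$ blocks. Since $\kappa\ge\ln^8\frac1\epsilon$, we have $s=\Omega(\kappa/\ln\frac1\epsilon)=\Omega(\kappa^{7/8})$, so $s\ge\kappa^{3/4}$ for small $\epsilon_0$. The size of the domain is $n=Bsu\ge du/80=\Omega(m)$.

Draw $S$ as above, and let $S_j$ be its part in block $j$. The class $\F$ consists of all sets whose part in each block $j$ is either a decoy or $S_j$. The crowd is $P_S$. In each block, the oracle uses the first consistent decoy in a fixed order if there is one, and otherwise uses $S_j$ if it is consistent. It answers ``None'' if neither is possible in some block.

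Since $B\le m\le\exp(\kappa^{1/8})$, all the $S_j$ are light with probability at least $1-Be^{-s/6}\ge\frac12$. In that case $\F$ has VC dimension at most $40sB\le d$. Also, a minimal unrealizable sample lies within one block, and its points are distinct unless it consists of one point with both labels. So the Helly number is at most $su\le k$.

Say that the learner \emph{wins} if all the $S_j$ are light and it returns $f\in\F$ of error at most $\epsilon$, using at most $\exp(\kappa^{1/4})$ oracle calls, $n/64$ golden queries, and $(t+1)n/64$ label queries. By \eqref{eq:t} and averaging over $S$, it suffices to show that it wins with probability at most $\frac1{20}$.

Add a final oracle call on the whole domain, labeled by the output. A call \emph{exposes} block $j$ if its part in that block is consistent with $S_j$ but with no decoy. If the learner wins, then by Lemma~\ref{lem:decoy}(2) its output equals $S_j$ in more than $B/2$ blocks, and the final call exposes all of these. At most $B/4$ blocks receive more than $su/16$ golden queries, and at most $B/4$ receive more than $(t+1)su/16$ label queries. So in some exposed block $j$, at most $su/8$ points are ever opened. By Lemma~\ref{lem:decoy}(3), the first call that exposes this block has the following property:
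\begin{quote}
$(*)$ It gives a negative label to at least $su/8$ unopened points of block $j$, and to no point of $S_j$.
\end{quote}

Fix $j$, and consider a modified run in which the oracle answers ``None'' whenever no decoy is consistent in block $j$. The two runs coincide until the first call that exposes block $j$ has been made. So it suffices to bound the probability that one of the first $\exp(\kappa^{1/4})+1$ calls of the modified run satisfies $(*)$.

In the modified run, the answers of the consistency oracle do not depend on $S_j$. Condition on the other blocks, the coins of the learner and simulator, and the history before a given call. The likelihood of this history factors over the points of block $j$, so their memberships in $S_j$ remain independent. An unopened point either has been answered $+1$, and lies in $S_j$, or has been answered $-1$ on all its $i\le t$ queries, and lies in $S_j$ with probability
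\[ \frac{pq^i}{pq^i+1-p}\ge pq^t. \]
Hence the call satisfies $(*)$ with probability at most $\exp(-pq^tsu/8)\le\exp(-\sqrt s/16)$. By a union bound over blocks and calls, the learner wins with probability at most
\[ \exp(\kappa^{1/8})\left(\exp(\kappa^{1/4})+1\right)\exp(-\kappa^{3/8}/16), \]
which is below $\frac1{20}$ for small $\epsilon_0$.
\end{proof}

\subsection{Learners Who Know the Class}

We now replace the hidden set by a coset of a public linear code. The consistency problem becomes decoding from erasures, which is easy. Coping with the hidden points of $S$ becomes decoding from errors, which is believed to be hard.

Fix a constant $a>0$ and any $\epsilon=\epsilon(d)$ with $d^{-a}\le\epsilon\le1/\ln^2d$. Hidden constants may now depend on $a$, and $d$ is large. In this range Theorem~\ref{thm:abhm} gives constant overhead. The domain is a single block with $s=\lfloor d/40\rfloor$ cells, so $n=su=\Theta(m)$ and $\log n=\Theta(\log d)$. Let $b=\lfloor n/8\rfloor$. For $A\in\mathbb F_2^{n\times b}$ and $v\in\mathbb F_2^n$, define
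\[ \F_{A,v}=\{\text{decoys}\}\cup\{\text{light sets }H\text{ with }\one_H\in v+\im A\}. \]
The learner is given $A$, $v$, and the ranges. Call $A$ \emph{regular} if every submatrix formed by more than $n/4$ of its rows has a kernel of dimension at most $8$.

\begin{lemma}\label{lem:regular}
A uniformly random $A$ is regular with probability at least $1-2^{-n/8}$. The classes $\F_{A,v}$ with $A$ regular have VC dimension at most $d$ and a common polynomial-time consistency algorithm.
\end{lemma}
\begin{proof}
Nine given independent vectors lie in the kernel of a given set of more than $n/4$ rows with probability at most $2^{-9n/4}$. A union bound gives $2^n2^{9b}2^{-9n/4}\le2^{-n/8}$. The VC bound is Lemma~\ref{lem:decoy}(1). Given a sample, first look for a consistent decoy. If there is none and the sample has at most $n/4$ negative points, answer ``None'', which is correct by Lemma~\ref{lem:decoy}(3). Otherwise solve the linear system stating that $v+Az$ vanishes on the negative points, and examine its at most $2^8$ solutions.
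\end{proof}

Let $\tau=(\log_2b)^2/b$. The \emph{low-noise LPN problem} is to distinguish $(A,Az+\one_E)$ from $(A,y)$, where $A$, $z$, and $y$ are uniform and $E$ contains each of the $n$ coordinates independently with probability $\tau$. The usual hardness assumption is that polynomial-size circuits have negligible advantage. It is used at this noise rate, with more samples, by \citet{BLSV}. By the \emph{strong} assumption we mean that their advantage is at most $b^{-c\log b}$, for a constant $c>0$ and all large $b$. We know of no attack that contradicts it.

\begin{theorem}\label{thm:lpn}
Let $\Lambda\ge1$. Suppose a polynomial-time learner has load $\lambda$ and makes at most $\Lambda m$ label queries and $m/\ln d$ golden queries. Suppose that for every regular $A$, every $v$, every target in $\F_{A,v}$, and every crowd with at least an $\alpha$ fraction of perfect labelers, it returns $f\in\F_{A,v}$ of error at most $\epsilon$ with probability at least $\frac1{10}$. Then polynomial-size circuits solve low-noise LPN with advantage $b^{-O(\Lambda\log(\lambda+1))}$.

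Consequently, under the usual assumption $\Lambda$ and $\lambda$ cannot both be bounded, and under the strong assumption $\Lambda=\Omega(\log d/\log(\lambda+1))$.
\end{theorem}

The reduction has to answer queries about a target that contains the unknown set $E$. It hides $E$ among a much larger set of points, known to it, whose first $t$ answers are dropped. The simulation is correct unless a point of $E$ is opened. If the learner opens few of the hidden points, it misses $E$ with fair probability. If it opens many, it has done something that is nearly impossible when $y$ is uniform.

\begin{proof}
By \eqref{eq:t}, the learner opens at most $\beta n$ points, where $\beta=\min\{1,C'\Lambda\log(\lambda+1)/\ln d\}$ for a large constant $C'$. In particular $\beta\ge1/\ln d$.

\medskip\noindent\emph{The reference experiment.} Draw $S$, and give each point a tape listing the successive answers of the dropping oracle. A point is \emph{deep} if it lies in $S$ and the first $t$ entries of its tape are $-1$. This has probability $\pi=pq^t$, and $\pi n\ge\sqrt s/2$. \emph{Mark} each deep point independently with probability
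\[ \rho=\frac{\tau(1-p)}{(1-\tau)\pi}\le\frac{2\tau}\pi=O\left(\frac{\log^2n}{\sqrt s}\right), \]
which is at most $\frac12$. The \emph{state} of a point consists of its membership in $S$, its tape, and its mark. Let $K=\lceil12\beta\pi n\rceil$, so that $6\sqrt s/\ln d\le K\le13\beta\pi n$.

\medskip\noindent\emph{The distinguisher.} On input $(A,y)$, draw an independent state for each point, conditioned on being unmarked. Let $Z$ be the set of members, and put $v=y+\one_Z$. Run the learner on $\F_{A,v}$, answering from the tapes and answering golden queries according to $Z$. Accept as soon as $K$ deep points have been opened, or if the learner outputs a light set whose indicator lies in $v+\im A$. Reject if the learner ends in any other way or exceeds its time or query bounds. We may assume $\lambda\le n$. The ranges, the distribution $\mu$ of Lemma~\ref{lem:drop}, and the sampling probabilities are built into the circuit. Rounding them to polynomially many bits changes the acceptance probability by at most $2^{-n}$.

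\medskip\noindent\emph{If $y$ is uniform:} Then $v$ is uniform and independent of $A$ and the states. There are at most $(eu)^s$ light sets, so the coset contains one with probability at most $(eu)^s2^{b-n}\le2^{-n/2}$. Consider a point that is about to be opened. At most $t$ entries of its tape have been read. If one of them is $+1$, the point is not deep. Otherwise it is deep with conditional probability at most $\pi/(1-p)\le2\pi$. So the number of deep opened points is dominated by a binomial variable with mean at most $2\beta\pi n\le K/6$. The distinguisher accepts with probability at most $2^{-K}+2^{-n/2}$.

\medskip\noindent\emph{If $y=Az+\one_E$:} The sets $E$ and $Z$ are disjoint with probability at least $1-np\tau\ge\frac12$, because $n\tau=O(\log^2d)$ and $p=O(\epsilon/\log\frac1\epsilon)$. Condition on this event. The points remain independent, and the odds that a point is in neither set, in $Z$, or in $E$ are
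\[ (1-p)(1-\tau):(p-\pi\rho)(1-\tau):(1-p)\tau\ =\ (1-p):(p-\pi\rho):\pi\rho. \]
So if we let $S=Z\cup E$ and give the points of $E$ random marked states, we obtain exactly the reference experiment. Moreover $v=Az+\one_S$, with $(A,z)$ independent of the states.

Consider the \emph{reference run} of the learner on $\F_{A,v}$, answered according to $S$ and these tapes. With probability at least $\frac12$, $A$ is regular and $S$ is light, so that $S\in\F_{A,v}$. Hence the run returns a member of $\F_{A,v}$ with error at most $\epsilon$, for a light $S$, with probability at least $\frac1{20}$. By Lemma~\ref{lem:decoy}(2), this output is a light set in the coset.

Stop the reference run early if $K$ deep points have been opened. The run does not depend on the marks. Conditioned on everything but the marks, the probability that no point opened before it stops is marked is therefore at least
\[ (1-\rho)^K\ge e^{-2\rho K}\ge e^{-52\beta\tau n}. \]
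An unopened marked point gives only the answer $-1$, just as it does in the simulation. So in this event the distinguisher follows the reference run, and it accepts whenever that run is stopped early or succeeds. Its acceptance probability is thus at least $\frac1{40}e^{-52\beta\tau n}$.

\medskip
Since $\beta\tau n=O(\log^2n)$ and $K=d^{\Omega(1)}$, the advantage is at least $\frac1{80}e^{-52\beta\tau n}$. Finally, $\beta\tau n=O(\Lambda\log(\lambda+1)\log b)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:any}}\label{app:any}

In the ideal run, \res\ acts on numbers within $\alpha/16$ of the true vote probabilities. The correct label has frequency at least $15\alpha/16$, so \res\ always leaves $y_i$ right. If it makes a golden query, then the incorrect label has vote probability at least $\alpha/16$, and the labelers casting these votes abstain from then on. Hence $|G|\le16/\alpha$. Conversely, if the incorrect label has vote probability above $\alpha/4$, then \res\ does make a golden query.

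Let $V_j$ be the number of votes against $y_i$ in the first $j$ polls, minus $\alpha j/2$. We consider three kinds of calls.

\medskip\noindent\emph{The index is wrong.} The increments of $V$ are at most $1$ and have mean at least $\alpha/2$. Imagine the walk continuing forever, and let $p_j=\Pr[V_1,\dots,V_j\ge0]$. Reversing the order of the increments shows that $p_j=\Pr[V_j=\max_{0\le j'\le j}V_{j'}]$. The running maximum grows only at such times, and by at most $1$. So $p_1+\dots+p_J\ge\E[V_J]\ge\alpha J/2$ for every $J$. Since $p_j$ is nonincreasing, $p_j\ge\alpha/2$ for all $j$. The call therefore reaches \res, and corrects the label, with probability at least $\theta=\alpha/2$. There are at most $\E[w_0]/\theta$ such calls in expectation, each with at most $2N$ polls.

\medskip\noindent\emph{The index is right, and a vote against it has probability at most $\alpha/4$.} The increments have mean at most $-\alpha/4$, and the walk ends at a value of at least $-\alpha/2$. By Wald's identity it takes at most $2$ steps in expectation, so it lasts $N$ steps with probability at most $2/N$. Thus \res\ runs with probability at most $3/N$, and the call takes at most $5$ polls in expectation.

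\medskip\noindent\emph{The index is right, and a vote against it has probability above $\alpha/4$.} The call makes a golden query with probability at least $1/N$. So there are at most $16N/\alpha$ such calls in expectation, each with at most $2N$ polls.

\medskip
A poll costs at most $16/\alpha+1$ queries, which gives the bound $O(\E[M]+N\E[w_0]+N^2)$. Finally, by Hoeffding's inequality each call departs from the ideal run with conditional probability at most $4\exp(-\alpha^2N/128)$, and the expected number of calls is at most $\E[M]+\E[w_0]/\theta$. \qed

\section{Proof of Lemma~\ref{lem:decoy}}\label{app:decoy}

For small $\epsilon$ we have $r>4$, $u\ge6r$, and $u\ge1/\epsilon\ge3^r$. Draw $u^2$ independent uniform $r$-subsets of $[u]$. Each one avoids a fixed set of at most $u/2$ points with probability at least $(\frac12-\frac ru)^r\ge3^{-r}\ge1/u$. So, except with probability $2^ue^{-u}$, every set of at most $u/2$ points is avoided by some range. Two of the subsets share five points with probability at most $r^{10}/u^5$. So, except with probability $r^{10}/u$, any two ranges share at most four points. Both failure probabilities vanish as $\epsilon\to0$, and we fix a family with both properties.

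For part 1, take a set of $40s$ points, with $n_i$ of them in cell $i$. A range is determined by any five of its points, so the ranges and the empty set have at most $(n_i+1)^5$ traces on these $n_i$ points. There are at most $(40e)^s$ traces of the further points. By the AM--GM inequality, the total number of traces is at most $41^{5s}(40e)^s<2^{40s}$, so the set is not shattered.

For part 2, a decoy has at least $rs/2$ points. It differs from a light set on at least $s(r/2-1)>sr/4\ge2\epsilon su$ points.

For part 3, at least $s/2$ cells contain at most $u/2$ negative points. Choose a range avoiding the negative points in each of these cells, and add the positive points of the sample, of which there are at most $s$.

For part 4, we may assume that no point has both labels. In each cell where some range avoids the negative points, choose such a range covering the most positive points. A consistent decoy exists exactly when at least $s/2$ ranges are chosen and at most $s$ positive points remain uncovered. In that case the chosen ranges and the uncovered positive points form one. \qed

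\section{Standard Inequalities}\label{app:prob}

\begin{theorem}[Biased Walks]\label{thm:ruin}
A walk with i.i.d.\ steps $\pm1$ that starts at $0$ and steps up with probability at least $0.7$ reaches $j>0$ after at most $2.5j$ steps in expectation. It ever reaches $-j$ with probability at most $(3/7)^j$.
\end{theorem}

\begin{theorem}[Chernoff Bounds]
If $X$ is binomial with mean at most $\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge K]\le2^{-K}$ for every $K\ge6\mu$.
\end{theorem}

\begin{theorem}[Relative Uniform Convergence; see \citealp{AB}, Chapter 5]\label{thm:vc}
There is a constant $C$ such that, with probability $1-\delta$ over a sample of size at least $Cm_{\epsilon,\delta}$, every $f\in\F$ with $\err_D(f)>\epsilon$ disagrees with $f^*$ on more than an $\epsilon/2$ fraction of the sample.
\end{theorem}

\begin{theorem}[Markov's Inequality for Polynomials]\label{thm:markov}
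A real polynomial $\phi$ of degree at most $\lambda$ satisfies $\max_{[0,1]}|\phi'|\le2\lambda^2\max_{[0,1]}|\phi|$.
\end{theorem}

\end{document}
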